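# A Short Proof of the Randomized Bounds for the Loop Cutset Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a minimum weight loop cutset can be found in $O(c\,6^k kn)$ steps with probability at least $1-(1-6^{-k})^{c6^k}$. Here $n$ is the number of vertices, $k$ is the least size of a minimum weight loop cutset, and $c\ge1$ is arbitrary. Becker, Bar-Yehuda, and Geiger stated this bound, together with an expected approximation ratio of 6 for a single guess. We derive both from one inequality, with 5 in place of 6, using no graph reduction except the removal of leaves. Our rule for choosing a vertex differs from theirs. A change is necessary, because the original rules do not meet the stated bounds.

## 1. Introduction

Inference by conditioning in a Bayesian network runs through all value assignments to a loop cutset (Pearl, 1988), so its cost is exponential in the weight of the cutset. Bar-Yehuda, Geiger, Naor, and Roth (1994) reduced the search for a lightest cutset to the *Weighted Feedback Vertex Set (WFVS) problem*. A *feedback vertex set (FVS)* of an undirected graph is a set of vertices that meets every cycle, and the problem asks for one of least total weight.

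Becker, Bar-Yehuda, and Geiger (2000) proposed building a FVS one random vertex at a time. Their main theorem (Theorem 3 of their paper) has two parts:

- Repeated guessing finds an optimum in $O(c\,6^k kn)$ steps with probability at least $1-(1-6^{-k})^{c6^k}$.
- A single guess biased towards light vertices has expected weight at most six times the optimum.

Their proof shortens paths of degree-two vertices and then applies three counting lemmas. Two of these lemmas are false, and so is the theorem for the particular algorithms it names. We prove both guarantees, with better constants, for the same guessing scheme with different selection probabilities.

Among later works, the closest keep the original selection rules. Kundu et al. (2026) obtain a success probability of $1/8$ per choice, and hence base 8, for an exact-weight variant. Włodarczyk (2024) sketches the constant-factor approximation. Bases below 6 are known through iterative compression: Chen et al. (2008) achieve $O(5^k kn^2)$, and Agrawal et al. (2016) achieve $3.619^k n^{O(1)}$ using weighted matroid parity. Neither bound is linear in $n$.

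Our proof uses several known ideas. The guessing scheme is that of Becker et al., and dividing probabilities by weights goes back to Pitt (1985). Bounding the cyclomatic number by the degrees in a FVS is standard in approximation algorithms (Chudak et al., 1998). For unweighted graphs, Cao (2018) counts with the degree minus two, Li and Nederlof (2020) sample by the degree minus three, and Esmer and Kulik (2024) exchange degree-two vertices out of an optimum in their analysis. What we add is a selection rule that admits a degree-two vertex only if it is the lightest vertex of some cycle. This is a vertex analogue of the classical cycle rule for spanning trees.

Section 2 recalls the reduction from loop cutsets. Section 3 gives the counterexample, the modified algorithms, and their analysis. Section 4 compares the two proofs.

## 2. Background: The Loop Cutset Problem

Let $D$ be the directed acyclic graph of a Bayesian network, with each vertex weighted by the logarithm of its domain size. A *loop* is a subgraph that becomes a cycle when directions are ignored. A vertex is a *sink* of the loop if both of its edges in the loop point into it. A *loop cutset* contains a non-sink vertex of every loop.

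The *splitting graph* $D_s$ of Bar-Yehuda et al. (1994) is undirected. It has an edge $v_{\rm in}v_{\rm out}$ for each vertex $v$ of $D$, and an edge $u_{\rm out}v_{\rm in}$ for each edge $u\to v$. A loop of $D$ traces a cycle of $D_s$, which contains $v_{\rm out}$ exactly when $v$ is a non-sink vertex of the loop. Every chordless cycle of $D_s$ arises in this way, since it uses the edge $v_{\rm in}v_{\rm out}$ whenever it contains both ends. Hence $S$ is a loop cutset if and only if $\{v_{\rm out}:v\in S\}$ is a FVS of $D_s$.

Give $v_{\rm out}$ the weight of $v$, and give $v_{\rm in}$ a weight exceeding the total weight of $D$. The optimal solutions of the two problems then correspond and have equal sizes. It therefore suffices to treat the WFVS problem.

## 3. Algorithms for the WFVS Problem

Let $G=(V,E)$ be an undirected graph with positive vertex weights $w$. Zero weights are harmless except where we divide by $w$. Parallel edges and self-loops are allowed. We assume that no edge is listed more than twice, since further copies do not affect the problem.

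The degree $d(v)$ counts the edge ends at $v$. A *leaf* has degree at most one, and a *linkpoint* has degree two. For a function $f$ on vertices, $f(X)$ denotes $\sum_{v\in X}f(v)$. Arithmetic operations, comparisons, and random draws each count as one step.

### 3.1 The Original Algorithms

This subsection explains why the selection rules must change. The proof of our theorem does not depend on it.

Before each choice, the algorithms of Becker et al. remove leaves, move vertices with self-loops to the output, and replace a linkpoint by an edge whenever it has a neighbor of no greater weight. SingleWGuessI then chooses $v$ with probability proportional to $d(v)$. SingleWGuessII uses $d(v)/w(v)$.

Take $N\ge2$ copies of a tree with five vertices of degree three and seven leaves. Subdivide every edge once, and merge all $7N$ leaves into one vertex $h$. Give the subdividing vertices weight 100 and all other vertices weight 101. No reduction applies, and $\{h\}$ is the unique optimum, so $k=1$. However,

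$$\frac{d(h)}{d(V)}=\frac{7N}{44N}<\frac16 .$$

This contradicts Lemmas 4 and 5 of Becker et al. The proof of their Lemma 4 misses one edge at each linkpoint that joins the FVS to the rest of the graph. On this graph, $6c$ calls of SingleWGuessI find the optimum with probability at most $1-(37/44)^{6c}$, which is less than the claimed $1-(5/6)^{6c}$.

Now run SingleWGuessII until no cycle remains. The reductions leave a vertex of weight 100 on every cycle, so $h$ never acquires a self-loop. After $i<N$ choices that miss $h$, at least $N-i$ copies are untouched. The run therefore continues, and its next choice is $h$ with probability at most $7N/(44(N-i))$. As $N\to\infty$, the expected number of choices has lower limit at least $\sum_{t\ge0}(37/44)^t=44/7$. For large $N$ the expected weight thus exceeds 628, whereas six times the optimum is 606.

### 3.2 The Modified Algorithms

Order the vertices by weight, breaking ties in a fixed way. The words *lighter* and *lightest* refer to this order. In a graph without leaves, let $L$ be the set of vertices that are the lightest vertex of some cycle. Define the *score* of $v$ by

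$$s(v)=2\,(d(v)-2)+\begin{cases}1& v\in L,\\ 0& v\notin L.\end{cases}$$

Scores are nonnegative. A nonempty graph without leaves has a cycle, so its total score is positive.

**ALGORITHM ScoreGuessI$(G,j)$**

**Input:** *A weighted graph $G$ and a budget $j\ge0$.*
**Output:** *A FVS with at most $j$ vertices, or "Fail".*

1. Delete leaves from $G$ until none remain.
2. **If** $G$ is empty, **return** $\emptyset$. Otherwise, **if** $j=0$, **return** "Fail".
3. Choose a vertex $v$ with probability proportional to $s(v)$, computed in the current graph.
4. **Return** $\{v\}\cup{}$ScoreGuessI$(G-v,\,j-1)$, or "Fail" if that call fails.

RepeatedScoreGuess$(G,c,k)$ makes $\lceil c\,5^k\rceil$ independent calls to ScoreGuessI$(G,k)$ and returns the lightest set found, if any. ScoreGuessII$(G)$ is the same recursion with no budget, and it chooses $v$ with probability proportional to $s(v)/w(v)$. Step 1 does not change the set of cycles, so every set returned by these algorithms is a FVS.

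**Theorem 1** *Suppose that the weighted graph $G$ has $n$ vertices and is not a forest. Let $k$ be the least size of a minimum weight FVS, and let $c\ge1$.*

*a) RepeatedScoreGuess$(G,c,k)$ takes $O(c\,5^k k^2n)$ steps and returns a minimum weight FVS with probability at least $1-(1-5^{-k})^{c5^k}$. In particular, it takes $O(c\,6^k kn)$ steps and succeeds with probability at least $1-(1-6^{-k})^{c6^k}$.*

*b) The expected weight of the FVS returned by ScoreGuessII$(G)$ is at most five times the minimum.*

Both parts rest on the following lemma.

**Lemma 2** *In a graph without leaves, every FVS can be replaced by a FVS $F$ of no greater size and no greater weight such that $s(V)\le5\,s(F)$.*

**Proof.** Start with the given FVS, and suppose that it contains a linkpoint $x\notin L$. Putting $x$ back into the remaining forest creates at most one cycle. Exchange $x$ for the lightest vertex of that cycle, or simply drop $x$ if there is no cycle. Repeating this gives a FVS $F$, no larger and no heavier, whose linkpoints all lie in $L$. Since $2(d-2)\ge d-1$ for $d\ge3$, every $v\in F$ satisfies $s(v)\ge d(v)-1$.

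Let $\mu$ be the cyclomatic number, that is, $|E|-|V|$ plus the number of components. It is nonnegative and vanishes on forests. Deleting an edge lowers it by one if the edge lies on a cycle, and otherwise leaves it unchanged. We claim that

$$|L|\;\le\;\mu\;\le\;\sum_{v\in F}(d(v)-1).\tag{1}$$

For the left inequality, go through the vertices $v\in L$, lightest first. For each, take a cycle on which $v$ is lightest and delete an edge of this cycle at $v$. The cycle is still intact at that moment, because every edge deleted earlier has an end lighter than $v$. So each deletion lowers $\mu$. For the right inequality, make every $v\in F$ a leaf by deleting at most $d(v)-1$ of its edges. What remains is a forest.

Consequently,

$$s(V)=4\,(|E|-|V|)+|L|\;\le\;5\mu\;\le\;5\,s(F).\qquad\square$$

**Proof of part (a).** We show by induction on $j$ that if $G$ has a FVS of size at most $j$ and weight at most $W$, then ScoreGuessI$(G,j)$ returns such a set with probability at least $5^{-j}$.

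This is clear when $G$ is a forest, which covers $j=0$. Otherwise, apply Lemma 2 after Step 1 to obtain such a set $F$ with $s(F)\ge s(V)/5$. Step 3 chooses a vertex $v\in F$ with probability at least $1/5$. For each such $v$, the set $F\setminus\{v\}$ is a FVS of $G-v$ of size at most $j-1$ and weight at most $W-w(v)$. The induction hypothesis completes the step.

Taking $j=k$ and $W$ equal to the minimum weight, all calls miss the optimum with probability at most $(1-5^{-k})^{c5^k}$. Section 3.3 shows that each call takes $O(k^2n)$ steps. The bounds with 6 follow because $k5^k=O(6^k)$ and $(1-1/x)^x$ is increasing for $x>1$. $\square$

**Proof of part (b).** Write $\mathrm{opt}(G)$ for the minimum weight of a FVS, and use induction on $|V|$. We may assume that $G$ is nonempty and has no leaves. Lemma 2 gives a minimum weight FVS $F$ with $s(V)\le5\,s(F)$.

Every vertex $v$ satisfies $\mathrm{opt}(G-v)\le\mathrm{opt}(G)$, and every $v\in F$ satisfies $\mathrm{opt}(G-v)\le\mathrm{opt}(G)-w(v)$. Let $p(v)=\gamma\,s(v)/w(v)$ be the probability of choosing $v$, where $\gamma>0$ is the normalizing constant. By induction, the expected weight of the output is at most

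$$\sum_{v\in V}p(v)\bigl(w(v)+5\,\mathrm{opt}(G-v)\bigr)\;\le\;5\,\mathrm{opt}(G)+\gamma\bigl(s(V)-5\,s(F)\bigr)\;\le\;5\,\mathrm{opt}(G).\qquad\square$$

### 3.3 The Running Time

A call to ScoreGuessI$(G,k)$ makes at most $k$ choices, so it suffices to carry out each in $O(kn)$ steps. A simple graph with $n'$ vertices and a FVS of size at most $k$ has at most $(k+1)n'$ edges. Thus $G$ has $O(kn)$ edges, and only the computation of $L$ needs comment.

Rank the edges by their lighter ends, breaking ties in a fixed way. An edge lies outside the maximum spanning forest exactly when it is the lowest edge of some cycle. The lighter end of the lowest edge of a cycle is the lightest vertex of that cycle. Hence $L$ consists of the lighter ends of the edges outside this forest.

Borůvka's algorithm finds the forest within the required time, by the usual argument for minor-closed classes (Mareš, 2004). Each phase discards self-loops, isolated vertices, and, by bucket sorting, all but the highest edge of each parallel class. It then contracts the highest edge at every vertex. A phase takes linear time and at least halves the number of vertices. Deletion and contraction preserve the existence of a FVS of size at most $k$, so the edge bound above holds after the discarding in every phase. The total is $O(kn+kn/2+\cdots)=O(kn)$.

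## 4. Discussion

The original analysis tries to give *every* FVS a fixed share of the probability. This requires shortening paths of linkpoints, treating the resulting self-loops separately, and transferring an edge count from graphs of minimum degree three. Even then the share can be close to $1/8$: with $t$ vertices of degree three in place of five, the example of Section 3.1 gives $(t+2)/(8t+4)$.

The inductions above need a fixed share only for *some* optimal FVS, and one exchange provides it. The algorithm therefore recurses only on induced subgraphs, and the three counting lemmas give way to the two inequalities in (1). The only addition is a standard spanning forest computation, which serves to keep the running time linear in $n$.

As in the original theorem, $k$ is an input to the repeated algorithm. If it is given any other budget $j$ for which a FVS of size at most $j$ exists, the same proof shows that it finds a lightest such set, with the bounds of part (a) for $j$.

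## References

Agrawal, A., Kolay, S., Lokshtanov, D., & Saurabh, S. (2016). A faster FPT algorithm and a smaller kernel for block graph vertex deletion. In *Proceedings of LATIN*. arXiv:1510.08154.

Bar-Yehuda, R., Geiger, D., Naor, J., & Roth, R. (1994). Approximation algorithms for the feedback vertex set problem with applications to constraint satisfaction and Bayesian inference. In *Proceedings of SODA*, 344–354.

Becker, A., Bar-Yehuda, R., & Geiger, D. (2000). Randomized algorithms for the loop cutset problem. *Journal of Artificial Intelligence Research, 12*, 219–234. arXiv:1106.0225.

Cao, Y. (2018). A naive algorithm for feedback vertex set. In *Proceedings of SOSA*. arXiv:1707.08684.

Chen, J., Fomin, F. V., Liu, Y., Lu, S., & Villanger, Y. (2008). Improved algorithms for feedback vertex set problems. *Journal of Computer and System Sciences, 74*, 1188–1198.

Chudak, F. A., Goemans, M. X., Hochbaum, D. S., & Williamson, D. P. (1998). A primal-dual interpretation of two 2-approximation algorithms for the feedback vertex set problem in undirected graphs. *Operations Research Letters, 22*, 111–118.

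Esmer, B. C., & Kulik, A. (2024). Sampling with a black box: Faster parameterized approximation algorithms for vertex deletion problems. arXiv:2407.12654.

Kundu, M., Nandi, S., Rai, A., Sahiba, Saurabh, S., & Saxena, R. (2026). Parameterized algorithms for obstruction hitting with exact weight constraint. arXiv:2612.00751.

Li, J., & Nederlof, J. (2020). Detecting feedback vertex sets of size $k$ in $O^\star(2.7^k)$ time. In *Proceedings of SODA*. arXiv:1906.12298.

Mareš, M. (2004). Two linear time algorithms for MST on minor closed graph classes. *Archivum Mathematicum, 40*, 315–320.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pitt, L. (1985). A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University.

Włodarczyk, M. (2024). Losing treewidth in the presence of weights. arXiv:2410.06343.
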